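\documentclass[a4paper,12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\der}{\mathrm{d}}
\newcommand{\Mn}{\mathbb{E}}
\newcommand{\nep}{\mathrm{e}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rl}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\Cc}{\mathcal{C}}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{xpl}[thm]{Example}
\newtheorem{defi}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\title{Variable coarse Ricci curvature: contraction and averaged bounds for the spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
We consider Feller processes with c\`adl\`ag paths on a Polish space, and lower bounds on their coarse Ricci curvature by functions which are lower semicontinuous and bounded below.
We show that such a bound is equivalent to a weighted $W_1$ contraction.
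If the process has a reversible probability measure $\pi$ and the curvature between $x$ and every other point is at least $k(x)\geq0$, we prove that the spectral gap is at least $c_0(1-q)\|k\|_{L^q(\pi)}$ for all $0<q<1$, where $c_0>0$ is universal.
No bound of this kind holds for $q>1$.
A variant allows $k$ to change sign.
\end{abstract}

\section*{Introduction}

In \cite{V}, Veysseire carries the coarse Ricci curvature of Ollivier \cite{olli} over to continuous time, in two versions $\kappa\leq\bar\kappa$ (see Definition \ref{curv}).
His main theorem states that a constant bound $\bar\kappa\geq K$ makes the semigroup contract the distance $W_1$ at rate $K$.
He deduces that the spectral gap of a reversible process is at least $K$, under a moment assumption.
These results only see the infimum of the curvature, so a single flat pair of points makes the spectral bound empty.
On manifolds one can do much better \cite{vey10,veys}.

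\begin{thm}[Veysseire]\label{harm}
On a compact Riemannian manifold with positive Ricci curvature, the spectral gap of the Laplace operator is at least the harmonic mean, for the normalized volume, of the lowest eigenvalue of the Ricci tensor.
\end{thm}

Here we replace the constant by a function in both results of \cite{V}.
We work with \emph{regular} semigroups, that is, Feller semigroups with c\`adl\`ag paths (Definition \ref{reg}).
Theorem \ref{contr} says that a bound $\bar\kappa(x,y)\geq K(x,y)$, with $K$ lower semicontinuous and bounded below, is equivalent to the existence of couplings with
$$\Mn\left[\nep^{\int_0^tK(X_s,Y_s)\der s}\,d(X_t,Y_t)\right]\leq d(x,y).$$
Starting from it, we prove that averages of the curvature control the spectral gap $\lambda_1$, which is defined by $\|P^t\|_{L^2_0(\pi)}=\nep^{-\lambda_1t}$, where $L^2_0(\pi)$ is the space of centered square integrable functions.

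\begin{thm}\label{gap}
There is a universal constant $c_0>0$ with the following property.
Let $(P^t)$ be a regular semigroup on a Polish space $(E,d)$, reversible for a probability measure $\pi$.
Let $k:E\to\Rl$ be lower semicontinuous and bounded below, and assume that
\begin{equation}\label{hyp}
\bar\kappa(x,y)\geq k(x)\qquad\text{for all }x\neq y.
\end{equation}
\begin{itemize}
\item[(i)] For every $t>0$,
$$\|P^t\|_{L^2_0(\pi)}\leq10\left(\int\nep^{-tk}\der\pi\right)^{1/18}.$$
\item[(ii)] If $k\geq0$, then for every $0<q<1$,
$$\lambda_1\geq c_0(1-q)\left(\int k^q\der\pi\right)^{1/q}.$$
\item[(iii)] If $0\leq k\leq M$ and $\bar k=\int k\,\der\pi>0$, then $\lambda_1\geq c_0\bar k/\ln(2M/\bar k)$.
\end{itemize}
\end{thm}

By (ii) with $q=\frac12$, the gap is at least a universal multiple of the harmonic mean, of the geometric mean and of the median of $k\geq0$.
These bounds involve no dimension, diameter, moment or lower bound on the jump rates, not even through a logarithm.
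The function $k$ may vanish on most of the space, and in (i) it may be negative on part of it.

The examples of Section 1 show the limits of such a statement: (ii) is false for every $q>1$, the harmonic mean bound is false with constant $1$, and it is not enough to ask (\ref{hyp}) for the neighbors $y$ of $x$.
We do not settle the endpoint $q=1$, that is, whether the logarithm in (iii) is needed.
Our value of $c_0$ is very small.

To our knowledge, Theorems \ref{gap} and \ref{contr} are new in this generality.
The closest results concern diffusions.
Couplings weighted by a variable curvature are built in \cite{veys} on manifolds, and by Braun, Habermann and Sturm \cite{bhs} for Brownian motion on metric measure spaces.
Cattiaux, Fathi and Guillin \cite{cfg} bound the gap of gradient diffusions on $\Rl^n$ in terms of averages of the curvature, and also use a condition close to (\ref{hyp}).
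For these processes the contraction holds along each path and the pointwise Ricci curvature can be used, so our result does not contain theirs, nor Theorem \ref{harm}.
On graphs, other conditions of integral type are studied in \cite{mr,ramos}.
The idea of asking for contraction only when one of the two points is typical is due to Hayes and Vigoda \cite{hv}.
Their mixing time bound, and the mass they allow for the atypical points, both depend on the diameter.

\section{Variable coarse Ricci curvature: definitions and examples}

Throughout, $(E,d)$ is a complete separable metric space, $(P^t)$ is a semigroup of Markov kernels on $E$, and $P^t_x=\delta_xP^t$.

\begin{defi}\label{reg}
The semigroup is \emph{regular} if
\begin{itemize}
\item[(R1)] for each $x$, the process started at $x$ has a c\`adl\`ag version, whose law we denote by $\Pb_x$;
\item[(R2)] the map $(t,x)\mapsto P^t_x$ is weakly continuous on $[0,\infty)\times E$.
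\end{itemize}
\end{defi}

By induction on $m$, (R2) implies that the law of $(X_{t_1},\dots,X_{t_m})$ under $\Pb_x$ is continuous in $(t_1,\dots,t_m,x)$.

For a lower semicontinuous cost $c:E^2\to[0,\infty]$, let $W_c(\mu,\nu)$ be the infimum of $\int c\,\der\xi$ over the couplings $\xi$ of two probability measures $\mu$ and $\nu$, and let $W_1=W_d$.
We will use the following facts \cite[Chapters 4 and 5]{vill}.

\begin{thm}[Kantorovich]\label{dual}
The set of couplings of $\mu$ and $\nu$ is weakly compact, and the infimum $W_c(\mu,\nu)$ is attained.
It equals the supremum of $\int f\der\mu-\int g\,\der\nu$ over the bounded continuous $f,g$ such that $f(x)-g(y)\leq c(x,y)$ for all $x,y$.
\end{thm}

\begin{defi}[Veysseire]\label{curv}
For $x\neq y$, the curvatures $\kappa(x,y)$ and $\bar\kappa(x,y)$ are the lower and the upper limit, as $t\downarrow0$, of
$$\frac1t\left(1-\frac{W_1(P^t_x,P^t_y)}{d(x,y)}\right).$$
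\end{defi}

\begin{rmk}
In \cite{V} the paths are only assumed left-continuous; we do not treat paths without right limits.
If a c\`adl\`ag process has a left-continuous modification, then $t\mapsto P^t_x$ is weakly continuous, so (R2) follows from the conclusion $W_1(P^t_x,P^t_y)\leq\nep^{-Kt}d(x,y)$ of \cite{V}.
Thus (R2) excludes no such process for which this conclusion holds.
It cannot simply be dropped, as the next example shows.
(The proof in \cite{V} applies the Markov property at random times, which left-continuity alone does not justify.)
\end{rmk}

\begin{xpl}
On $[0,1]$, let the process stay put if it starts from $0$ or $1$.
From any other point, let it be a Brownian motion which is sent back to $\frac12$ each time it reaches the boundary.
It has a c\`adl\`ag and a left-continuous modification.
Since the boundary is reached before time $t$ with exponentially small probability, $W_1(P^t_x,P^t_y)=|x-y|+o(t)$, so $\kappa\equiv0$.
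However $W_1(P^t_0,P^t_y)=\Mn_y[X_t]\to\frac12$ as $t\to\infty$ for $0<y<1$, so $W_1$ increases when $y<\frac12$.
\end{xpl}

In the next two examples, $E$ is a finite subset of $\Rl$ and the process jumps between neighboring states.
Such a process preserves the stochastic order, so $W_1(P^t_x,P^t_y)=\Mn_y[X_t]-\Mn_x[X_t]$ for $x<y$.
Hence $\kappa(x,y)=\frac{b(x)-b(y)}{y-x}$, where $b$ is the drift.

\begin{xpl}
Take $E=\{1,\dots,n\}$ with $n\geq4$, and all rates equal to $1$.
The drift is $1$ at $1$, $-1$ at $n$, and $0$ elsewhere.
So $\inf\kappa=0$, and $k=\frac1n\un_{\{1,n\}}$ satisfies (\ref{hyp}).
Theorem \ref{gap} (iii) gives $\lambda_1\geq2c_0/(n^2\ln n)$, while the test function $x$ gives $\lambda_1\leq12/n^2$.
As $\|k\|_{L^q}\geq n^{-1-1/q}$, no universal bound $\lambda_1\geq c(q)\|k\|_{L^q}$ with $c(q)>0$ holds for $q>1$.
\end{xpl}

\begin{xpl}
Take $E=\{-n-1,-n,n,n+1\}$.
An outer state jumps inwards at rate $2$.
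An inner state jumps outwards at rate $2n-1$, and to the other inner state at rate $1$.
The drifts are $2,1,-1,-2$, so the three edges have curvatures $1,\frac1n,1$.
Each inner state has mass $\frac1{2n+1}$.
Thus the least curvature of an edge at $x$, as a function of $x$, has harmonic mean at least $\frac12$.
But the test function $\mathrm{sign}(x)$ gives $\lambda_1\leq2/n$.
So distant points $y$ are needed in (\ref{hyp}).
\end{xpl}

\begin{xpl}
Take the walk on $\{-1,0,1\}$ with rate $1$ between neighbors, so that $\lambda_1=1$, and use the distance $\un_{x\neq y}$.
Then $W_1$ is the total variation distance, $\kappa(0,\pm1)=2$ and $\kappa(-1,1)=1$.
The function $k=(1,2,1)$ satisfies (\ref{hyp}), and its harmonic mean is $\frac65>\lambda_1$.
\end{xpl}

\section{$W_1$ contraction and spectral gap in variable coarse Ricci curvature}

For a constant $K$, the implication from (a) to (b) below is the contraction theorem of \cite{V}.

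\begin{thm}\label{contr}
Let $(P^t)$ be regular, and let $K:E^2\to\Rl$ be lower semicontinuous and bounded below.
The following are equivalent.
\begin{itemize}
\item[(a)] $\bar\kappa(x,y)\geq K(x,y)$ for all $x\neq y$.
\item[(b)] For all $x,y$ and $t>0$, there is a coupling $(X,Y)$ of $\Pb_x$ and $\Pb_y$ such that, with the convention $\infty\cdot0=0$,
$$\Mn\left[\nep^{\int_0^tK(X_s,Y_s)\der s}\,d(X_t,Y_t)\right]\leq d(x,y).$$
\item[(c)] $\kappa(x,y)\geq K(x,y)$ for all $x\neq y$.
\end{itemize}
\end{thm}

We prove this at the end of the paper, and first draw its consequences.
When there is a reversible probability measure $\pi$, we write $\pi(f)=\int f\der\pi$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$.

\begin{rmk}
For a constant $K>0$ we recover $\lambda_1\geq K$, without the moment assumption of \cite{V}.
Indeed, if $g$ is Lipschitz and centered with bounded support, then $\langle g,P^tg\rangle=\langle g,P^tg-P^tg(x_0)\rangle=O(\nep^{-Kt})$ for any fixed $x_0$.
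So the spectral measure of $g$ is carried by $[K,\infty)$, and such functions are dense in $L^2_0(\pi)$.
\end{rmk}

When $K$ varies, the weight and the distance in (b) may be correlated.
We separate them by changing the distance to $d'=\sqrt d$.
\emph{From here to the end of the proof of Theorem \ref{gap}, we make the assumptions of that theorem, and ``Lipschitz'' refers to $d'$.}
Set
$$u_t(x)=\Mn_x\left[\nep^{-\int_0^tk(X_s)\der s}\right].$$

\begin{cor}\label{fk}
If $\phi$ is bounded and $1$-Lipschitz, then for all $x,y,t$,
$$|P^t\phi(x)-P^t\phi(y)|\leq\sqrt{u_t(x)}\;d'(x,y).$$
\end{cor}

\noindent\textbf{Proof of the Corollary: }
Take the coupling (b) for $K(x,y)=k(x)$.
The left-hand side is at most $\Mn[\sqrt{d(X_t,Y_t)}]$, which is at most $\sqrt{u_t(x)d(x,y)}$ by the Cauchy--Schwarz inequality. $\square$

\begin{defi}
For $\theta>0$, let $A_t(\theta)$ be the set of points $a$ such that
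$$|P^t\phi(a)-P^t\phi(y)|\leq\theta\,d'(a,y)$$
for every $y\in E$ and every bounded $1$-Lipschitz function $\phi$.
\end{defi}

This set is closed by (R2), and it contains $\{u_t\leq\theta^2\}$ by Corollary \ref{fk}.

The contraction on $A_t(\theta)$ cannot simply be iterated, because the process leaves this set, and we do not know yet how fast it comes back.
We treat separately the bounded functions and the functions with small support.
Fix $t>0$ and let $Qf=P^tf-\pi(f)$.
By reversibility $Q$ is self-adjoint and $0\leq Q\leq I$, and its norm is $\|P^t\|_{L^2_0(\pi)}$.

\begin{lem}\label{large}
Assume that $0<\theta<1$ and that $A=A_t(\theta)$ satisfies $\pi(A^c)\leq\theta$.
Then $\langle f,Qf\rangle\leq8\theta$ for every measurable $f$ with $|f|\leq1$.
\end{lem}

The proof alternates smoothing and truncation, in the spirit of thresholding schemes \cite{eo}.
Each step halves the Lipschitz constant and makes an error.
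The errors are summable, because each point only matters at the scale of its distance to $A$.

\medskip\noindent\textbf{Proof: }
Let $\rho=d'(\cdot,A)$, $\sigma=2\theta$ and $J(\psi)=\langle\psi,Q\psi\rangle-\sigma\|\psi\|^2$.
Fix $\alpha_0>0$, and set $\alpha_n=2^{-n}\alpha_0$ and $\chi_n=(1-\alpha_n\rho)_+$.
The sequence $\chi_n$ is non-decreasing.
Given an $\alpha_0$-Lipschitz function $\psi_0$ with $|\psi_0|\leq\chi_0$, we construct $\alpha_n$-Lipschitz functions $\psi_n$ with $|\psi_n|\leq\chi_n$.

Suppose $\psi_n$ is defined. The functions
$$g^-=\sup_{a\in A}\big(Q\psi_n(a)-\theta\alpha_nd'(a,\cdot)\big),\qquad g^+=\inf_{a\in A}\big(Q\psi_n(a)+\theta\alpha_nd'(a,\cdot)\big)$$
satisfy $g^-\leq Q\psi_n\leq g^+$ by the definition of $A$.
They are $\theta\alpha_n$-Lipschitz, and $g^+-g^-\leq2\theta\alpha_n\rho$.
So their average $g$ is $\sigma\alpha_{n+1}$-Lipschitz, and
$$|g-Q\psi_n|\leq\sigma\alpha_{n+1}\rho.$$
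We set $\psi_{n+1}=\max(-\chi_{n+1},\min(\chi_{n+1},g/\sigma))$, which has the required properties.

Let $v=\psi_{n+1}-\psi_n$. It vanishes where $\alpha_{n+1}\rho\geq1$.
At each point, $\psi_{n+1}$ is the projection of $g/\sigma$ on an interval containing $\psi_n$, so $(g-\sigma\psi_{n+1})v\geq0$.
Therefore
\begin{align*}
J(\psi_{n+1})-J(\psi_n)&=2\langle Q\psi_n-\sigma\psi_{n+1},v\rangle+\langle v,Qv\rangle+\sigma\|v\|^2\\
&\geq2\langle Q\psi_n-g,v\rangle+\sigma\|v\|^2\\
&\geq-\sigma\int(\alpha_{n+1}\rho)^2\un_{\alpha_{n+1}\rho<1}\,\der\pi.
\end{align*}
The sum over $n$ of the last integrands is at most $\frac43\un_{A^c}$.
Moreover $J(\psi_n)\leq\Var_\pi(\psi_n)\leq\frac12\iint\min(4,\alpha_n^2d)\,\der\pi\der\pi$, which tends to $0$.
Hence $J(\psi_0)\leq\frac43\sigma\pi(A^c)$.

If $f$ is Lipschitz and $|f|\leq1$, we apply this to $\psi_0=\max(-\chi_0,\min(\chi_0,f))$ and let $\alpha_0\to\infty$.
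As $A$ is closed, $\psi_0\to f\un_A$, so
$$\langle f\un_A,Q(f\un_A)\rangle\leq\sigma\pi(A)+\tfrac43\sigma\pi(A^c)\leq3\theta.$$
By density this holds for every measurable $f$ with $|f|\leq1$.
Finally $\|Q^{1/2}f\|\leq\sqrt{3\theta}+\|f\un_{A^c}\|\leq(\sqrt3+1)\sqrt\theta\leq\sqrt{8\theta}$. $\square$

\begin{lem}\label{small}
Under the assumptions of Lemma \ref{large}, suppose that $\eta=2\theta^{1/3}<\frac13$.
If $f\in L^2(\pi)$ vanishes outside a set $S$ with $\pi(S)\leq\eta$, then
$$\langle f,Qf\rangle\leq\sqrt{20\eta}\,\|f\|^2.$$
\end{lem}

\noindent\textbf{Proof: }
We first find a subset of $A\setminus S$ which is hard to leave from each of its points.
Since $\theta<\eta$, there is an open set $B_0\supset S\cup A^c$ with $\pi(B_0)\leq2\eta$.
Define
$$B_{n+1}=B_0\cup\{P^t\un_{B_n}>4\eta\}.$$
These sets increase, and they are open by (R2).
If $\pi(B_n)\leq3\eta$, then $Q^2\leq Q$ and Lemma \ref{large} give
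$$\pi(P^t\un_{B_n}>4\eta)\leq\pi(Q\un_{B_n}>\eta)\leq8\theta/\eta^2=\eta,$$
so $\pi(B_{n+1})\leq3\eta$.
Thus the open set $B=\bigcup_nB_n$ has mass at most $3\eta<1$.
Its complement is nonempty and contained in $A$, and $P^t\un_B\leq4\eta$ there.

Let $\rho=d'(\cdot,B^c)$ and $x\in B$.
The function $\phi=\min(1,\rho/\rho(x))$ is $\frac1{\rho(x)}$-Lipschitz, and $\un_{\rho\geq\rho(x)}\leq\phi\leq\un_B$.
For $a\in B^c$ we get $P^t\phi(x)\leq4\eta+\theta d'(a,x)/\rho(x)$.
Taking the infimum over $a$,
$$P^t_x(\rho\geq\rho(x))\leq4\eta+\theta\leq5\eta\qquad(x\in B).$$
We conclude as in the classical bound on the spectral radius of a graph having an orientation with small out-degrees.
For the stationary process the pair $(X_0,X_t)$ is exchangeable, so by the Cauchy--Schwarz inequality,
$$\langle f,Qf\rangle\leq\langle f,P^tf\rangle\leq2\,\Mn\left[|f(X_0)|\un_{\rho(X_t)\geq\rho(X_0)}|f(X_t)|\right]\leq2\sqrt{5\eta}\,\|f\|^2.\quad\square$$

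\medskip\noindent\textbf{Proof of Theorem \ref{gap} (i): }
We show that
\begin{equation}\label{key}
\nep^{-\lambda_1t}=\|Q\|\leq10\,\pi(u_t)^{1/18}.
\end{equation}
This is enough, since $\pi(u_t)\leq\pi(\nep^{-tk})$ by Jensen's inequality in time and stationarity.

Let $\theta>0$ satisfy $\theta^3\geq\pi(u_t)$; we must prove $\|Q\|\leq10\,\theta^{1/6}$.
We may assume $\theta<\frac1{216}$, that is, $\eta=2\theta^{1/3}<\frac13$.
By Markov's inequality $\pi(u_t>\theta^2)\leq\theta$, so both lemmas apply.
Let $\|f\|=1$ and $S=\{|f|>\eta^{-1/2}\}$, so that $\pi(S)\leq\eta$.
We use Lemma \ref{small} for $f\un_S$ and Lemma \ref{large} for $\eta^{1/2}f\un_{S^c}$:
$$\|Q^{1/2}f\|\leq(20\eta)^{1/4}+\sqrt{8\theta/\eta}=(20\eta)^{1/4}+\eta.$$
For $\eta<\frac13$, the square of this is at most $7\sqrt\eta\leq10\,\theta^{1/6}$. $\square$

\medskip
Since $\nep^{-tk}\leq1/(tk)$ for $k>0$, part (i) already gives the harmonic mean bound up to a constant.
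When $k$ vanishes on most of the space, we also have to show that a typical path soon meets the curved region.
This comes from the next lemma, in which $A_t(\frac12)$ may have arbitrarily small mass.

\begin{lem}\label{energy}
Assume $k\geq0$.
Let $g\geq0$ be a bounded measurable function vanishing outside $A_t(\frac12)$.
Set $\bar g=g-\pi(g)$ and $C(s)=\langle\bar g,P^s\bar g\rangle$.
Then
$$\int_0^\infty C(s)\der s\leq28\int_0^tC(s)\der s.$$
\end{lem}

We project the potential of $\bar g$ on the $\alpha$-Lipschitz functions, for $\alpha$ in a geometric sequence, as one does in real interpolation.
The two sides of the inequality are then compared scale by scale.

\medskip\noindent\textbf{Proof: }
We may assume $\pi(g)=1$.
Fix an integer $n\geq1$ and $0<r<1$, and set $R=rP^{t/n}$ and $T=\sum_{j<n}R^j$.
Let $\Cc_\alpha$ be the set of elements of $L^2(\pi)$ which have an $\alpha$-Lipschitz version.
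It is convex, symmetric, and stable under maxima and addition of constants.
It is closed, because an $\alpha$-Lipschitz function on a set of full measure extends to $E$.
It is stable under $R$, by Corollary \ref{fk} (as $u_s\leq1$) and truncation.

Let $\phi_\alpha$ be the maximizer on $\Cc_\alpha$ of
$$F(\phi)=2\langle\bar g,\phi\rangle-\langle\phi,(I-R)\phi\rangle.$$
It is the projection of $(I-R)^{-1}\bar g$ on $\Cc_\alpha$ for the equivalent scalar product $\langle\cdot,(I-R)\cdot\rangle$.
The sets $\Cc_\alpha$ are nested, their intersection consists of the constants, and their union is dense.
Among the constants, $F$ is maximal at $0$. So
\begin{equation}\label{ends}
\phi_\alpha\to0\ \text{ as }\alpha\to0,\qquad\phi_\alpha\to(I-R)^{-1}\bar g\ \text{ as }\alpha\to\infty,
\end{equation}
in $L^2(\pi)$. Set
$$h_\alpha=1+(I-R)\phi_\alpha,\qquad w_\alpha=g-h_\alpha,\qquad\ell_\alpha=\langle w_\alpha,\phi_\alpha\rangle.$$
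The gradient of $F$ at $\phi_\alpha$ is $2w_\alpha$, so $\langle w_\alpha,\psi\rangle\leq\ell_\alpha$ for all $\psi\in\Cc_\alpha$.
By scaling,
\begin{equation}\label{vi}
|\langle w_\alpha,\psi\rangle|\leq\frac\beta\alpha\,\ell_\alpha\qquad\text{for all }\psi\in\Cc_\beta.
\end{equation}

We claim that $h_\alpha\geq0$.
Let $h_\alpha^-=\max(0,-h_\alpha)$.
The function $\phi_\alpha+h_\alpha^-=\max(\phi_\alpha,R\phi_\alpha-1)$ belongs to $\Cc_\alpha$.
Hence $0\geq\langle g-h_\alpha,h_\alpha^-\rangle\geq\|h_\alpha^-\|^2$, which proves the claim.

Next, let $\phi$ be bounded and $\alpha$-Lipschitz, and set
$$\psi=\max\Big(\inf\phi,\ \sup_{a\in A_t(1/2)}\big(P^t\phi(a)-\tfrac\alpha2d'(a,\cdot)\big)\Big).$$
Then $\psi\in\Cc_{\alpha/2}$ and $\psi\leq P^t\phi$, with equality on $A_t(\frac12)$.
As $g$ vanishes outside this set and $h_\alpha\geq0$, we get $\langle w_\alpha,P^t\phi\rangle\leq\langle w_\alpha,\psi\rangle\leq\ell_\alpha/2$.
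By truncation this extends to $\phi=\phi_\alpha$. Since $R^n=r^nP^t$ and $\ell_\alpha\geq0$,
\begin{equation}\label{half}
\langle w_\alpha,R^n\phi_\alpha\rangle\leq\ell_\alpha/2.
\end{equation}

Now let $D(\alpha)=\langle w_\alpha,Tw_\alpha\rangle$.
We have $w_{\alpha/8}-w_\alpha=(I-R)(\phi_\alpha-\phi_{\alpha/8})$, $T\geq0$ and $T(I-R)=I-R^n$.
So (\ref{vi}) and (\ref{half}) give
\begin{align*}
D(\alpha/8)-D(\alpha)&\geq2\langle w_\alpha,(I-R^n)(\phi_\alpha-\phi_{\alpha/8})\rangle\\
&\geq2\ell_\alpha\left(1-\tfrac12-\tfrac18-\tfrac18\right)=\ell_\alpha/2.
\end{align*}
On the other hand, by the concavity of $F$ and (\ref{vi}),
$$F(\phi_{8\alpha})-F(\phi_\alpha)\leq2\langle w_\alpha,\phi_{8\alpha}-\phi_\alpha\rangle\leq14\,\ell_\alpha\leq28\big(D(\alpha/8)-D(\alpha)\big).$$
We sum over $\alpha=8^i$, $i\in\mathbb{Z}$.
Using (\ref{ends}) and $D\geq0$, we obtain
$$\langle\bar g,(I-R)^{-1}\bar g\rangle\leq28\langle\bar g,T\bar g\rangle.$$
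The function $C$ is non-negative, non-increasing and continuous.
Letting $r\uparrow1$ gives $\sum_{j\geq0}C(jt/n)\leq28\sum_{j<n}C(jt/n)$.
It remains to multiply by $t/n$ and to let $n\to\infty$. $\square$

\medskip\noindent\textbf{Proof of Theorem \ref{gap} (iii): }
As $k\geq0$, $u_t$ is non-increasing in $t$.
Duhamel's formula gives
\begin{equation}\label{duh}
1\geq1-u_t=\int_0^tP^s(ku_{t-s})\der s\geq\int_0^tP^s(ku_t)\der s,
\end{equation}
and in particular $\pi(ku_t)\leq1/t$.
Let $t_j=2^j/M$ and $N=\lceil\log_2(8M/\bar k)\rceil$.
We have $u_{t_0}\geq\nep^{-1}>\frac14$ everywhere, while the integral of $k$ over $\{u_{t_N}>\frac14\}$ is at most $4/t_N\leq\bar k/2$.
So for some $t\in\{t_0,\dots,t_{N-1}\}$, the function
$$g=k\,\un_{\{u_{2t}\leq1/4<u_t\}}$$
has integral $m\geq\bar k/(2N)$.

This function vanishes outside $A_{2t}(\frac12)$, and $g\leq4ku_t$.
With $C$ as in Lemma \ref{energy}, (\ref{duh}) gives $\int_0^tC\leq\int_0^t\langle g,P^sg\rangle\der s\leq4m$, hence $\int_0^{2t}C\leq8m$.
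By the Lemma, $\int_0^\infty C\leq224\,m$.

For the stationary process, $G=\int_0^\tau g(X_s)\der s$ has mean $m\tau$ and variance at most $2\tau\int_0^\infty C\leq448\,m\tau$.
As $g\leq k$, Chebyshev's inequality yields
$$\pi(u_\tau)\leq\Mn[\nep^{-G}]\leq\nep^{-m\tau/2}+\frac{1792}{m\tau}\leq\frac{1793}{m\tau}.$$
For $\tau=1793\,(10\nep)^{18}/m$, inequality (\ref{key}) gives $\lambda_1\geq1/\tau$.
Since $N\leq4\log_2(2M/\bar k)$, we have proved
\begin{equation}\label{log}
\lambda_1\geq c_1\bar k/\ln(2M/\bar k)
\end{equation}
for a universal $c_1>0$. We take $c_0=c_1/\nep$. $\square$

\medskip\noindent\textbf{Proof of Theorem \ref{gap} (ii): }
We may assume $\lambda_1<\infty$ and $\pi(k>0)>0$.
Set $\Lambda=\lambda_1/c_1$ and $m(M)=\pi(\min(k,M))$.
Applying (\ref{log}) to $\min(k,M)$ shows that $\Lambda>0$ and $m(M)\leq\Lambda\ln(2M/m(M))$.
For $M\geq\Lambda$ this implies $m(M)\leq\Lambda(1+\ln(M/\Lambda))$, as one sees by comparing $m(M)$ with $\Lambda$.
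For $M\leq\Lambda$ we use $m(M)\leq M$. Then
\begin{align*}
\pi(k^q)&=q(1-q)\int_0^\infty m(M)M^{q-2}\der M\\
&\leq q(1-q)\Lambda^q\left(\frac1q+\frac1{1-q}+\frac1{(1-q)^2}\right)=\frac{\Lambda^q}{1-q}.
\end{align*}
The result follows from $(1-q)^{-1/q}\leq\nep/(1-q)$. $\square$

\medskip
It remains to prove Theorem \ref{contr}; reversibility is no longer assumed.
In place of the stopping times and of Zorn's lemma used in \cite{V}, we use a maximum principle.
The penalization is the usual one in comparison proofs for viscosity solutions, and the construction of $V$ is a standard device of potential theory (compare \cite{lr}).

\begin{lem}\label{max}
Let $(P^t)$ be a regular semigroup on a Polish space $E$, and let $c:E^2\to[0,\infty]$ be lower semicontinuous.
Assume that whenever $c(x,y)<\infty$,
$$\varliminf_{h\downarrow0}\frac{W_c(P^h_x,P^h_y)-c(x,y)}h\leq0.$$
Then $W_c(P^t_x,P^t_y)\leq c(x,y)$ for all $x,y,t$.
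\end{lem}

\noindent\textbf{Proof: }
Fix $t>0$ and $x_0,y_0$ with $c(x_0,y_0)<\infty$.
For a compact set $L\subset E$, let
$$v_L(x)=\Mn_x\Big[\sup_{r\geq0}\nep^{-r}\un_{X_r\notin L}\Big].$$
By right-continuity the supremum can be taken over rational $r$.
So $v_L$ is an increasing limit of expectations of bounded lower semicontinuous functions of finitely many positions, and it is lower semicontinuous by (R2).
It equals $1$ outside $L$, and the Markov property at the fixed time $h$ gives $P^hv_L\leq\nep^hv_L$.

A probability measure on the Skorokhod space is tight, and on a bounded time interval the paths of a compact set stay in a compact subset of $E$ \cite[Chapter 3]{ek}.
So there are compact sets $L_n$ with $v_{L_n}(x_0)+v_{L_n}(y_0)\leq2^{-n}$.
The function $V=\sum_{n\geq1}v_{L_n}$ is lower semicontinuous, finite at $x_0$ and $y_0$, and satisfies $P^hV\leq\nep^hV$.
Its sublevel sets are compact, since $\{V\leq n\}\subset L_1\cup\dots\cup L_{n+1}$.

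Let $f,g$ be as in Theorem \ref{dual}, and let $\varepsilon>0$.
On $[0,t]\times E^2$, set
$$\Psi(s,x,y)=c(x,y)-P^{t-s}f(x)+P^{t-s}g(y)+\varepsilon\big(\nep^{-s}V(x)+\nep^{-s}V(y)+t-s\big).$$
This function is lower semicontinuous, has compact sublevel sets, and is finite at $(0,x_0,y_0)$.
So it attains a finite minimum at some $(s,x,y)$.
Suppose $s<t$.
For $0<h\leq t-s$, let $\xi_h$ be an optimal coupling of $P^h_x$ and $P^h_y$. Then
$$0\leq\int\Psi(s+h,\cdot,\cdot)\,\der\xi_h-\Psi(s,x,y)\leq W_c(P^h_x,P^h_y)-c(x,y)-\varepsilon h,$$
which contradicts the assumption.
Hence $s=t$, and the minimum is non-negative.
Letting $\varepsilon\to0$ in $\Psi(0,x_0,y_0)\geq0$ gives $P^tf(x_0)-P^tg(y_0)\leq c(x_0,y_0)$, and Theorem \ref{dual} concludes. $\square$

\medskip\noindent\textbf{Proof of Theorem \ref{contr}: }
Clearly (c) implies (a).
For a coupling $(X,Y)$ of $\Pb_x$ and $\Pb_y$, write $I_h=\int_0^hK(X_r,Y_r)\der r$ and $D_h=d(X_h,Y_h)$.
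By (R1), $\sup_{r\leq h}(d(X_r,x)+d(Y_r,y))$ tends to $0$ in probability as $h\downarrow0$, uniformly over the couplings.

Assume (b).
Let $x\neq y$, let $K_0=\inf K$, and take the coupling given for time $h$.
As $\nep^{I_h}\geq\nep^{K_0h}(1+I_h-K_0h)$,
$$W_1(P^h_x,P^h_y)\leq\Mn[D_h]\leq\nep^{-K_0h}d(x,y)-\Mn[(I_h-K_0h)D_h].$$
The last integrand is non-negative, so by the lower semicontinuity of $K$ its expectation is at least $h(K(x,y)-K_0)d(x,y)-o(h)$.
This gives (c).

To show that (a) implies (b), we apply Lemma \ref{max} to the process which records its own history.
Let $H$ be the space of classes of measurable maps from $[0,\infty)$ to $E$, with the distance
$$d_H(\omega,\gamma)=\int_0^\infty\nep^{-r}\min(1,d(\omega_r,\gamma_r))\der r.$$
It is complete and separable, and so is $\hat E=[0,\infty)\times E\times H$.
For $z=(s,x,\omega)\in\hat E$ and $X$ of law $\Pb_x$, set
$$Z_h=(s+h,X_h,\omega^h),\qquad\omega^h_r=\begin{cases}X_{r-s}&\text{if }s\leq r<s+h,\\ \omega_r&\text{otherwise.}\end{cases}$$
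This is a c\`adl\`ag Markov process on $\hat E$, started at $z$.

Let us check that it satisfies (R2).
The functions $\varphi(s,x)\prod_{i=1}^md_H(\omega,\gamma^i)$, with $\varphi$ bounded and continuous, $m\geq0$ and $\gamma^i\in H$, span an algebra.
For a bounded complete distance on $\hat E$, this algebra contains the distance function to every point.
So it strongly separates points, and it is convergence determining by \cite[Theorem 3.4.5]{ek}.
The expectation of such a function at $Z_h$ is an integral, over $(r_1,\dots,r_m)$, of expectations involving finitely many positions of $X$.
Let $(h_n,z_n)\to(h,z)$. Passing to a subsequence, we may assume that the third components of $z_n$ converge almost everywhere.
By the joint continuity of the finite-dimensional laws, the integrand then converges for almost every $(r_1,\dots,r_m)$.
Dominated convergence gives (R2).

Suppose first that $K$ is bounded and continuous.
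For $z=(s,x,\omega)$ and $z'=(s',y,\omega')$, set $c(z,z')=\infty$ if $s\neq s'$, and otherwise
$$c(z,z')=\nep^ad(x,y),\qquad a=\int_0^sK(\omega_r,\omega'_r)\der r.$$
This cost is lower semicontinuous.
If $s=s'$, a coupling of $\Pb_x$ and $\Pb_y$ induces a coupling $(Z,Z')$ with $c(Z_h,Z'_h)=\nep^a\nep^{I_h}D_h$.
So the assumption of Lemma \ref{max} holds if we find a sequence $h\downarrow0$ and couplings such that
\begin{equation}\label{step}
\Mn[\nep^{I_h}D_h]\leq d(x,y)+o(h).
\end{equation}
If $x=y$, take $X=Y$.
If $x\neq y$, we lift an optimal coupling of $P^h_x$ and $P^h_y$ to a coupling of the paths, by disintegration.
By (a), along some sequence $h\downarrow0$,
$$\Mn[D_h]\leq d(x,y)(1-hK(x,y))+o(h).$$
Since $D_h\geq0$ and $D_h\to d(x,y)$ in probability, this bound forces $D_h\to d(x,y)$ in $L^1$.
Moreover $(\nep^{I_h}-1)/h$ is bounded and tends to $K(x,y)$ in probability.
Thus $\Mn[(\nep^{I_h}-1)D_h]=hK(x,y)d(x,y)+o(h)$, and (\ref{step}) follows.
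Lemma \ref{max}, with starting points $(0,x,\omega)$ and $(0,y,\omega)$ for a fixed $\omega$, now gives a coupling $\xi$ of the laws of $Z_t$ and $Z'_t$ with $\int c\,\der\xi\leq d(x,y)$.

In general, $K$ is the limit of a non-decreasing sequence of bounded continuous functions $K_n$, each of which satisfies (a).
Let $c^{(n)}$ be the corresponding costs.
The couplings $\xi$ with $\int c^{(n)}\der\xi\leq d(x,y)$ form a decreasing sequence of nonempty compact sets, so one coupling works for all $n$.
We lift it to a coupling of $\Pb_x$ and $\Pb_y$, and monotone convergence gives (b). $\square$

\begin{thebibliography}{99}
\bibitem{bhs} M.~Braun, K.~Habermann, K.-T.~Sturm, \emph{Optimal transport, gradient estimates, and pathwise Brownian coupling on spaces with variable Ricci bounds}, arXiv:1906.09186.
\bibitem{cfg} P.~Cattiaux, M.~Fathi, A.~Guillin, \emph{Self-improvement of the Bakry--Emery criterion for Poincar\'e inequalities and Wasserstein contraction using variable curvature bounds}, arXiv:2002.09221.
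\bibitem{eo} S.~Esedo\u{g}lu, F.~Otto, \emph{Threshold dynamics for networks with arbitrary surface tensions}, Comm. Pure Appl. Math. 68 (2015), 808--864.
\bibitem{ek} S.~N.~Ethier, T.~G.~Kurtz, \emph{Markov Processes: Characterization and Convergence}, Wiley, 1986.
\bibitem{hv} T.~P.~Hayes, E.~Vigoda, \emph{Coupling with the stationary distribution and improved sampling for colorings and independent sets}, Ann. Appl. Probab. 16 (2006), 1297--1318.
\bibitem{lr} T.~Lyons, M.~R\"ockner, \emph{A note on tightness of capacities associated with Dirichlet forms}, Bull. London Math. Soc. 24 (1992), 181--184.
\bibitem{mr} F.~M\"unch, C.~Rose, \emph{Spectrally positive Bakry--\'Emery Ricci curvature on graphs}, arXiv:1912.06438.
\bibitem{olli} Y.~Ollivier, \emph{Ricci curvature of Markov chains on metric spaces}, J. Funct. Anal. 256 (2009), 810--864.
\bibitem{ramos} X.~Ramos Oliv\'e, \emph{Integral Ricci curvature for graphs}, arXiv:2502.16465.
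\bibitem{vey10} L.~Veysseire, \emph{A harmonic mean bound for the spectral gap of the Laplacian on Riemannian manifolds}, C. R. Math. Acad. Sci. Paris 348 (2010), 1319--1322.
\bibitem{veys} L.~Veysseire, \emph{Improved spectral gap bounds on positively curved manifolds}, arXiv:1105.6080.
\bibitem{V} L.~Veysseire, \emph{Coarse Ricci curvature for continuous-time Markov processes}, arXiv:1202.0420.
\bibitem{vill} C.~Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.
\end{thebibliography}

\end{document}
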